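# Characterizing the Depth of Fixed-Precision Transformers with Local and Global Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing local and global attention makes a transformer more expressive, yet at any fixed depth the hybrid still fails at tasks as simple as maintaining one bit of memory. We determine how depth must grow with the input length $n$, and how this depends on the attention windows. Our transformers have fixed precision, order-independent attention sums, unrestricted position-wise maps, and no positional encodings. With 1-local and global heads, every regular language needs depth $\Theta(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and the depth is sublinear exactly for the star-free languages. With either kind of head alone, only $\Theta(1)$ and $\Theta(n)$ occur. More generally, take a bounded number of window sizes, which may depend on $n$. Sort them together with $1$ and $n$, and let $\gamma_1\ge\gamma_2$ be the two largest ratios between neighbors. Every regular language that is not star-free needs depth $\Theta(\gamma_1)$. If 1-local and global heads are available, every star-free language outside the constant-depth class needs depth $\Theta(\max\{\sqrt{\gamma_1},\gamma_2\})$. The upper bounds use constant width, and the lower bounds hold at every width.

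## 1 Introduction

Many transformer language models combine global attention with local attention, in which a head sees only the last $k$ tokens (Child et al., 2019; Beltagy et al., 2020). Li and Cotterell (2026) explained one benefit of this design through linear temporal logic. At fixed precision, global attention defines the fragment $\mathrm{LTL}[\mathbf P]$ (Li and Cotterell, 2025), 1-local attention defines $\mathrm{LTL}[\mathbf Y]$, and their combination defines $\mathrm{LTL}[\mathbf P,\mathbf Y]$. They recommend a window of size one, with the caveat that small windows may cost depth.

These results concern one model that is correct at all lengths. A designer instead has a context length and a budget of layers, and must choose the windows. The fixed-depth theory gives no guidance on languages outside $\mathrm{LTL}[\mathbf P,\mathbf Y]$, where every choice eventually fails. The choices do appear to differ: Li and Cotterell (2026) report the strongest partial generalization on such languages for hybrid models.

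We answer this question up to constant factors, for fixed-precision transformers with order-independent sums, unrestricted position-wise maps, and no positional encodings (§3). For the three basic attention patterns, the depth needed to recognize a regular language on all strings of length at most $n$ is as follows.

| Attention | $\Theta(1)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ |
|---|---|---|---|
| 1-local | $\mathrm{LTL}[\mathbf Y]$ | none | all others |
| global | $\mathrm{LTL}[\mathbf P]$ | none | all others |
| both | $\mathrm{LTL}[\mathbf P,\mathbf Y]$ | all other star-free languages | all others |

Thus the regular languages that the hybrid recognizes in sublinear depth are exactly those of full linear temporal logic.

The table is a special case of Theorem 4.1, which allows any bounded number of windows with sizes depending on $n$. For languages that are not star-free, it covers every such choice. For star-free languages, it covers every choice whose smallest window is either $1$ or above a constant. Depth is governed by the ratios between consecutive window sizes, and a 1-local head lets a star-free language pay only the square root of *one* of these ratios. Consequently, with global attention and $r$ local windows of the best sizes, every regular language outside $\mathrm{LTL}[\mathbf P,\mathbf Y]$ needs depth $\Theta(n^{1/(r+1)})$.

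Logarithmic depth suffices for all regular languages when growing precision or width is used to represent positions (Liu et al., 2023; Merrill and Sabharwal, 2025; Brösamle and Eckstein, 2026). Constant depth suffices for star-free languages under rightmost hard attention (Yang et al., 2024), or with freely wired heads that exploit left-to-right rounding (Nowak et al., 2026). Our model has none of these resources.

The closest quantitative result is due to Henry et al. (2026). They bound the length at which two inequivalent fixed-precision transformers must disagree. With a fixed local window, their bound is quadratic in depth and exponential in head width. Like our lower bound for the basic hybrid, it multiplies a saturation time by a receptive field. Root-type speedups from combining neighbor links with a broadcast bus are classical in parallel computing (Stout, 1983; Bokhari, 1984), and we borrow this idea. Processors there know their addresses, whereas our positions do not. Aaronson et al. (2019) found a trichotomy with similar rates for quantum query complexity.

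## 2 Linear Temporal Logic

In this section, we recall four fragments of temporal logic and show how quickly they can be evaluated by repeated window queries.

### 2.1 Preliminaries

**Strings and Formulas.** A string $w$ over an alphabet $\Sigma$ is followed by a token EOS, so its positions are $1,\dots,|w|+1$. Formulas are built from token tests, Boolean connectives, and temporal operators. At position $t$:

- $\mathbf Y^{\le k}\psi$ holds if $\psi$ holds at some $s$ with $\max(1,t-k)\le s<t$, and $\mathbf Y$ means $\mathbf Y^{\le1}$;
- $\mathbf P\psi$ holds if $\psi$ holds at some position $s<t$;
- $\psi_1\,\mathbf S\,\psi_2$ holds if $\psi_2$ holds at some position $s<t$ and $\psi_1$ holds at all positions strictly between $s$ and $t$.

A formula defines the set of strings on which it holds at EOS. We use the name of a fragment also for the class of languages it defines. A language is **definite** if, for some $m$, membership depends only on the last $m$ tokens.

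**Automata.** We write $qu$ for the state that a deterministic finite automaton (DFA) reaches from $q$ on reading $u$. We rely on the following known results.

**Theorem 2.1.** *Let $\mathcal L$ be regular, and consider its minimal DFA.*

1. *$\mathcal L\in\mathrm{LTL}[\mathbf Y]$ iff $\mathcal L$ is definite* (Li and Cotterell, 2026).
2. *$\mathcal L\notin\mathrm{LTL}[\mathbf P]$ iff there are states $q\ne q'$ and strings $u,v$ with $qu=q'$ and $q'v=q$* (Li and Cotterell, 2025).
3. *$\mathcal L\notin\mathrm{LTL}[\mathbf P,\mathbf Y]$ iff there are such $q,q',u,v$ and also a nonempty $x$ with $qx=q$ and $q'x=q'$* (Cohen et al., 1993; Li and Cotterell, 2026).
4. *$\mathcal L\in\mathrm{LTL}[\mathbf S]$ iff $\mathcal L$ is star-free. This fails iff there are a state $q$, a string $z$ and $e\ge2$ with $qz^e=q\ne qz$* (Schützenberger, 1965; Kamp, 1968; McNaughton and Papert, 1971; Gabbay et al., 1980).

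### 2.2 Windows and Gaps

Fix a length bound $n\ge2$. A **window set** is a nonempty set $K\subseteq\{1,\dots,n\}$. The window $n$ sees every earlier position, so it represents global attention.

**Definition 2.2.** Two consecutive elements $k<k'$ of $K\cup\{1,n\}$ form a **gap** of **size** $k'/k$. Let $\gamma_1\ge\gamma_2$ be the sizes of the two largest gaps, with $\gamma_2=1$ if there is only one gap. Put
$$\lambda=\frac{n}{\max K},\qquad \mu=\max\{\lambda,\sqrt{\gamma_1},\gamma_2\}.$$

Note that $1\le\lambda\le\mu\le\gamma_1$, and that $\lambda=1$ when global attention is available.

### 2.3 Programs

A **program** keeps a register at every position, initialized from the symbol there. A **step** specifies a window $k\in K$ and a property $\psi$ of register contents. Every position learns whether $\mathbf Y^{\le k}\psi$ holds, and updates its register as a function of the old content and the answer. Steps may differ from one another and depend on $n$ and $K$, but each is the same at all positions. Updates that need no query are merged into neighboring steps.

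Throughout this section, $|K|\le r$ for a constant $r$. Register sizes and implied constants depend only on $r$ and on the language or monoid in question.

Two operations take $O(1)$ steps. Position $1$ can identify itself by $\neg\mathbf Y^{\le k}\top$. A single marked position can **broadcast** a value from a fixed finite set to the next $k$ positions, using one query per possible value.

### 2.4 Evaluating Regular Languages

Let $M$ be a finite monoid. A **scan of length $N$** is a program that, given at most $N+1$ elements $g_1,g_2,\ldots$ of $M$, leaves $g_1\cdots g_{t-1}$ at each position $t$. A scan in the transition monoid of a DFA recognizes its language up to length $N$.

Any single window supports a **sequential scan** of length $N$ in $O(N)$ steps. The finished positions form a prefix, initially $\{1\}$. The last of them broadcasts its product multiplied by its own element. The next position accepts this value and takes over. It can identify itself as the only unfinished position with no unfinished position in its window.

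A window can also cut the input into pieces and process them in parallel.

**Lemma 2.3.** *Let $k\in K$ and $N\ge k$. If a scan of length $k$ takes $S$ steps with windows at most $k$, then a scan of length $N$ takes $3S+O(N/k)$ steps with windows at most $k$, and $O(1)$ additional register bits.*

*Proof.* See Appendix A.1. ∎

**Proposition 2.4.** *In every finite monoid, a scan of length $n$ takes $O(\gamma_1)$ steps.*

*Proof.* Start with the sequential scan of length $\min K\le\gamma_1$. Apply Lemma 2.3 across each gap above $\min K$, in increasing order. There are at most $r$ such gaps. ∎

### 2.5 Evaluating $\mathrm{LTL}[\mathbf S]$

The **latch** is the monoid $\{\bot,0,1\}$ in which a product equals its last factor other than $\bot$, or $\bot$ if there is none. It models a bit that can be set, reset or left alone. Short runs of $\bot$ can be filled in parallel by small windows. Long runs are few, so a large window can handle them one at a time.

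**Lemma 2.5.** *Suppose $1\in K$. Let $k<k'$ be a gap with $k'\in K$, and let $B\ge1$ be an integer such that every gap below $k$ has size at most $B$. Then a latch scan of length $k'$ takes $O(B)$ steps with windows at most $k$, and $O(1+k'/(Bk))$ steps with window $k'$.*

*Proof.* See Appendix A.2. ∎

We now collect the upper bounds.

**Theorem 2.6.** *A regular language $\mathcal L$ is recognized up to length $n$ by a program with*

1. *$O(\gamma_1)$ steps, always;*
2. *$O(\mu)$ steps, if $1\in K$ and $\mathcal L$ is star-free;*
3. *$O(\lambda)$ steps, if $\mathcal L\in\mathrm{LTL}[\mathbf P]$, or if $1\in K$ and $\mathcal L\in\mathrm{LTL}[\mathbf P,\mathbf Y]$;*
4. *$O(1)$ steps, if $\mathcal L$ is definite and either $1\in K$ or $\mathcal L\in\mathrm{LTL}[\mathbf P]$.*

*Proof.* (1) This follows from Proposition 2.4.

(2) Evaluate an $\mathrm{LTL}[\mathbf S]$ formula for $\mathcal L$ from the inside out. For $\psi_1\,\mathbf S\,\psi_2$, write $1$ where $\psi_2$ holds, $0$ where neither formula holds, and $\bot$ elsewhere. The formula holds exactly where the latch scan returns $1$. So it suffices to perform one latch scan in $O(\mu)$ steps.

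Let $k<k'$ be a largest gap. If $k'\notin K$, then $k'=n$ and $\gamma_1=\lambda$, and Proposition 2.4 applies. Otherwise, take $B=\lceil\mu\rceil$. Since $k'/k\le B^2$, Lemma 2.5 gives a scan of length $k'$ in $O(B)$ steps. Extend it by Lemma 2.3 across the gaps above $k'$, each of which has size at most $\gamma_2\le B$.

(3) To evaluate $\mathbf P\psi$, mark the positions satisfying $\mathbf Y^{\le k}\psi$ for $k=\max K$. Then, $\lceil\lambda\rceil$ times, mark every position that has a mark in its window. If $1\in K$, each $\mathbf Y$ takes one step.

(4) If $1\in K$, evaluate an $\mathrm{LTL}[\mathbf Y]$ formula. Otherwise, Theorem 2.1(2) shows that some string $p$ leads to a state fixed by every token. By definiteness, $y\in\mathcal L$ iff $py\in\mathcal L$ for all sufficiently long $y$. So $\mathcal L$ is finite or cofinite. Run the sequential scan for a constant number of steps, and return a default answer if it has not reached EOS. ∎

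## 3 The Transformer

In this section, we define the model. It follows Li and Cotterell (2026), with two changes: we merge the position-wise operations of a layer into one map, and we specify the order of summation.

### 3.1 Attention

All values lie in a finite set $\mathbb F\subset\mathbb R$. A head with window $k$ receives columns $h_1,h_2,\ldots\in\mathbb F^D$, and forms queries, keys and values $v_s$ by linear maps. Let $S_{t,s}$ be the scaled dot product of the query at $t$ and the key at $s$. The output at $t$ is
$$\sum_{s}\alpha_{t,s}v_s,\qquad \alpha_{t,s}=\frac{\exp S_{t,s}}{\sum_{s'}\exp S_{t,s'}},\tag{1}$$
where $s$ and $s'$ range from $\max(1,t-k)$ to $t-1$. An empty window or a zero denominator gives output zero.

### 3.2 Transformer Architecture

A transformer of **depth** $L\ge1$ and **width** $D$ embeds the token at position $t$ as $h^0_t\in\mathbb F^D$, with no positional encoding. Layer $\ell$ applies any finite number of heads to the columns $h^{\ell-1}$ and sets
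$$h^\ell_t=F^\ell\bigl(h^{\ell-1}_t,\ \text{the head outputs at }t\bigr).$$
The map $F^\ell$ is arbitrary. In particular, it can consist of the usual projection, residual connections, normalization and feed-forward network. The verdict is a function of the final column at EOS.

**Definition 3.1.** Let $d(\mathcal L,K,n)$ be the least depth of a transformer, of any width, whose windows lie in $K$ and whose verdict agrees with $\mathcal L$ on all strings of length at most $n$.

### 3.3 Fixed Precision

We assume $0,1\in\mathbb F$. Every operation is followed by a nondecreasing rounding map $\mathbb R\to\mathbb F$ that fixes $\mathbb F$ and rounds $1/\max\mathbb F$ to a positive number. The sums in (1) are **order-independent**: in each coordinate, the terms are sorted by value and then added, with rounding after each addition.

Some such convention is needed even for the fixed-depth characterizations, since accumulation in positional order can itself store a rewritable bit (Nowak et al., 2026).

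Put $\tau=|\mathbb F|$. The **capped histogram** of a list of columns records how often each column occurs, with counts above $\tau$ replaced by $\tau$. The following lemma is the only property of attention that our lower bounds use. The underlying saturation idea is that of Li and Cotterell (2025).

**Lemma 3.2.** *The output of a head at $t$ is determined by $h_t$ and the capped histogram of its window.*

*Proof.* Adding $x$ repeatedly iterates the nondecreasing map $y\mapsto\operatorname{round}(y+x)$ on $\mathbb F$. Each orbit is monotone, hence stationary after $\tau$ steps. A sorted sum therefore depends only on the capped multiplicities of its terms.

Given $h_t$, each term of the denominator is a function of one column, so the capped histogram determines the denominator. Given the denominator, the same argument applies to the weighted values. ∎

**Lemma 3.3.** *A program with $S\ge1$ steps and constant-size registers is simulated by a transformer of depth $S$ and constant width. Each layer has one head, with the window of the corresponding step.*

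*Proof.* Store the register, and the next bit to be queried, in coordinates with values $0$ and $1$. Use zero scores, and take the queried bit as the value. In a nonempty window the denominator lies between $1$ and $\max\mathbb F$, so all weights equal some $\alpha>0$. The output is $0$ if no bit in the window is set, and at least $\alpha$ otherwise. The map $F^\ell$ performs the update. ∎

## 4 Characterizing Transformers

We now show that the programs of §2 are optimal.

**Theorem 4.1.** *Fix a regular language $\mathcal L$, an integer $r$, and the arithmetic of §3.3. There is a constant $\kappa$ such that, uniformly over $n\ge2$ and window sets with $|K|\le r$, the following hold for $d=d(\mathcal L,K,n)$.*

*(a) If $\mathcal L$ is not star-free, then $d=\Theta(\gamma_1)$.*

*(b) If $\mathcal L$ is star-free and $1\in K$, then*
$$d=\begin{cases}\Theta(1)&\text{if }\mathcal L\in\mathrm{LTL}[\mathbf Y],\\ \Theta(\lambda)&\text{if }\mathcal L\in\mathrm{LTL}[\mathbf P,\mathbf Y]\setminus\mathrm{LTL}[\mathbf Y],\\ \Theta(\max\{\lambda,\sqrt{\gamma_1},\gamma_2\})&\text{otherwise.}\end{cases}$$

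*(c) If $\min K\ge\kappa$, then*
$$d=\begin{cases}\Theta(1)&\text{if }\mathcal L\in\mathrm{LTL}[\mathbf P]\cap\mathrm{LTL}[\mathbf Y],\\ \Theta(\lambda)&\text{if }\mathcal L\in\mathrm{LTL}[\mathbf P]\setminus\mathrm{LTL}[\mathbf Y],\\ \Theta(\gamma_1)&\text{otherwise.}\end{cases}$$

*All upper bounds are attained at constant width with one head per layer.*

The lower bounds come from periodic inputs, on which heads lose information in three ways. Small windows reach only a limited distance. A window spanning many periods sees the same capped histogram in every phase. A window spanning the whole input eventually stops registering new columns. The next lemma combines the three effects.

**Lemma 4.2.** *Let $p,y,z$ be strings with $z$ nonempty. Divide the heads of a transformer into **short**, **medium** and **long** heads. Let $a_\ell$ be the largest short window in layer $\ell$, and let $b$ be the largest medium window overall, each being $0$ if there is none. Let $G$ be the number of layers with a head that is not short. Put*
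$$\rho=\sum_\ell a_\ell,\qquad T=|p|+\rho+G\,(b+\tau|z|).$$
*Let $w,w'$ be prefixes of $pzzz\cdots$, each of length at least $2T$, with the same last $\rho$ tokens. Suppose that*

1. *for each medium window $k$, either $k\ge\tau|z|+|y|$, or $y$ is empty and $|z|$ divides $k$;*
2. *each long window is at least $\max\{|wy|,|w'y|\}$.*

*Then the transformer gives the same verdict on $wy$ and $w'y$.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.3.** *For every regular $\mathcal L$ there is a constant $C$, depending only on $\mathcal L$, such that for every $n\ge2$ and every window set $K$,*
$$C\tau\cdot d(\mathcal L,K,n)\ \ge\ \begin{cases}\lambda&\text{if }\mathcal L\text{ is not definite},\\ \gamma_1&\text{if }\mathcal L\text{ is not star-free},\\ \gamma_1&\text{if }\mathcal L\notin\mathrm{LTL}[\mathbf P]\text{ and }\min K\ge C\tau,\\ \mu&\text{if }\mathcal L\notin\mathrm{LTL}[\mathbf P,\mathbf Y].\end{cases}$$

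*Proof.* See Appendix A.4. ∎

*Proof of Theorem 4.1.* The upper bounds follow from Theorem 2.6 and Lemma 3.3. The lower bounds follow from Theorem 4.3, with $\kappa=C\tau$. ∎

Theorem 4.3 places no limit on the number of windows. It also loses only a factor $n^{o(1)}$ if the precision grows to $o(\log n)$ bits.

### 4.1 Outlook

We now draw consequences for the design of attention patterns in the model of §3, with $\mathbb F$ fixed.

**The Three Basic Patterns.** The sets $K=\{1\}$, $\{n\}$ and $\{1,n\}$ all have $\gamma_1=n$ and $\gamma_2=1$. The first has $\lambda=n$ and the others have $\lambda=1$. Theorem 4.1 therefore gives the table in §1. Adding further windows of constant size to the hybrid leaves its row unchanged.

For example, Li and Cotterell (2026) test two star-free languages outside $\mathrm{LTL}[\mathbf P,\mathbf Y]$, namely $(a(ab)^*b)^*$ and $\{a,b,d\}^*a\{c,d\}^*$. On both, the longest perfect length attainable at depth $L$ is $\Theta(L^2)$ for the hybrid, and $\Theta(L)$ with only 1-local or only global heads.

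**Allocating Layers.** The numbers of local and global layers contribute multiplicatively.

**Corollary 4.4.** *Let $\mathcal L$ be star-free and outside $\mathrm{LTL}[\mathbf P,\mathbf Y]$. Allow only 1-local and global heads, with at most $A$ layers containing the former and at most $G$ containing the latter. For all sufficiently large $A$ and $G$, the greatest length up to which $\mathcal L$ can be recognized is $\Theta(AG)$.*

*Proof.* Apply Lemma 2.5 with $k=1$, $k'=n$ and $B=\Theta(A)$ to each $\mathbf S$ operator of a formula for $\mathcal L$. This reaches $n=\Omega(AG)$.

Conversely, use the strings (3) of Appendix A.4, with the local heads short and the global heads long. Then $\rho\le A$ and $|z|=O(A)$. Hence $T=O(AG)$, and an error occurs at length $O(AG)$. ∎

**A Single Local Window.** With global attention and one local window, size one is asymptotically optimal for every star-free language, by Theorem 4.1 and Corollary 4.6 below. For every other regular language it needs linear depth, whereas size $\lceil\sqrt n\rceil$ needs only $\Theta(\sqrt n)$. The price of a larger window is visible on $\Sigma^*a$, which has constant depth when $k=1$.

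**Corollary 4.5.** *If $|\Sigma|\ge2$ and $2\le k\le n$, then $d(\Sigma^*a,\{k,n\},n)=\Theta(\max\{k,n/k\})$.*

*Proof.* Here $\gamma_1=\max\{k,n/k\}$, which gives the upper bound. For $k\ge\kappa$, Theorem 4.1(c) gives the lower bound.

For $k<\kappa$, choose a token $c\ne a$ and put $z=ac^{k-1}$. Apply Lemma 4.2 with $p,y$ empty, the local heads medium, and the global heads long. Unless $L=\Omega(n)$, it shows that $z^j$ and $z^ja$ receive the same verdict for some $j=O(L)$ with $|z^ja|\le n$. ∎

**Several Local Windows.** Depth is not monotone in the window size. For $K=\{1,\lceil n^\alpha\rceil,n\}$, a star-free language outside $\mathrm{LTL}[\mathbf P,\mathbf Y]$ needs depth $\Theta(n^{f(\alpha)})$, where $f$ is linear between the following points.

| $\alpha$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
| $f(\alpha)$ | $1/2$ | $1/3$ | $1/2$ | $1/3$ | $1/2$ |

An added window of size $n^{1/3}$ or $n^{2/3}$ thus gives a polynomial saving, while one of size $\sqrt n$ gives none. Optimizing over all sizes yields a single rate.

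**Corollary 4.6.** *Fix $r\ge1$ and a regular language $\mathcal L\notin\mathrm{LTL}[\mathbf P,\mathbf Y]$. The minimum of $d(\mathcal L,K,n)$, over all $K$ consisting of $n$ and at most $r$ other windows, is $\Theta(n^{1/(r+1)})$.*

*Proof.* The windows $\lceil n^{i/(r+1)}\rceil$ for $1\le i\le r$ give $\gamma_1\le2n^{1/(r+1)}$, which proves the upper bound.

For the lower bound, use Theorem 4.3. If $\min K\ge\kappa$, there are at most $r+1$ gaps and their sizes multiply to $n$, so $\gamma_1\ge n^{1/(r+1)}$. Otherwise, consider the at most $r$ gaps above $\min K$. Their sizes multiply to more than $n/\kappa$, so $n/\kappa\le\gamma_1\gamma_2^{r-1}\le\mu^{r+1}$. ∎

## 5 Conclusion

In the model studied here, the depth needed for a regular language is governed by its place among the fragments of temporal logic and by the spacing of the attention windows. Local and global attention complement each other quantitatively as well as qualitatively. With 1-local or global heads alone, a regular language needs constant or linear depth. With both, every star-free language is recognized in depth $O(\sqrt n)$, and further well-placed windows lower the exponent.

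## Limitations

For star-free languages with $1<\min K<\kappa$, Theorems 2.6 and 4.3 give bounds that need not match. The constant $\kappa$ and the loss in the lower bounds are proportional to $|\mathbb F|$, which is large in practice. The lower bounds do not cover positional encodings, exact attention sums, or summation in positional order. The upper bounds use the position-wise maps freely, and we have not implemented them under a prescribed layer normalization. All results concern worst-case recognition, and we make no claim about training.

## A Proofs

### A.1 Proof of Lemma 2.3

**Cutting the input.** Mark position $1$ and call it block $0$. In round $j\ge1$, mark every unmarked position that has a mark in its $k$-window. These positions form block $j$, which is
$$\{(j-1)k+2,\dots,jk+1\}.$$
They record the color $j\bmod3$. After $\lceil N/k\rceil$ rounds, all positions are marked.

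Call the first position $s_j$ of block $j$ a *post*. A $k$-window reaches at most into the preceding block. So the posts are exactly the positions that see no position of their own color, and they can identify themselves.

Put $I_j=[s_j,s_{j+1}]$, truncated at the end of the input, and give it the color of block $j$. It has at most $k+1$ positions. Each position knows the colors of the one or two intervals containing it.

**Scanning the intervals.** Run the given scan three times, once per color. In the run for color $c$, conjoin each queried property with membership in an interval of color $c$.

The intervals $I_j$ and $I_{j+3}$ are at distance $s_{j+3}-s_{j+1}=2k$, and all windows are at most $k$. Each interval of color $c$ therefore evolves exactly as if it were the whole input.

Every position $t>1$ lies in exactly one set $(s_j,s_{j+1}]$. It records $j\bmod 3$ and the result $e_t=g_{s_j}\cdots g_{t-1}$ from $I_j$.

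**Joining the intervals.** Proceed in rounds $j=0,1,\ldots$. At the start of round $j$, the post $s_j$ is the unique active position and holds $\pi_j=g_1\cdots g_{s_j-1}$. Initially, $\pi_0$ is the identity.

The active post broadcasts $\pi_j$ through the window $k$. The positions that hear it and have recorded $j\bmod3$ are exactly those in $(s_j,s_{j+1}]$. Each stores $\pi_je_t$, which is its required output. The post among them is $s_{j+1}$, and it becomes active.

Cutting and joining take $O(N/k)$ steps and $O(1)$ additional bits. The three scans reuse the same working registers. ∎

### A.2 Proof of Lemma 2.5

Call a position *blank* if it holds $\bot$, and *filled* otherwise. If position $1$ is blank, give it a fresh value, to be converted back to $\bot$ at the end. The *source* of $t$ is the last initially filled position at or before $t$. Let $\delta(t)$ be the distance from $t$ to its source.

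It suffices to fill every position with the value of its source. A final shift through window $1$, with $\bot$ at position $1$, then gives the scan.

**Short runs.** We maintain the following invariant for an increasing number $R$: exactly the positions with $\delta(t)\le R$ are filled, and they hold the correct values. It holds initially with $R=0$.

Take a window $j\le R+1$, and let every blank position copy a value from its $j$-window if there is one. This takes $O(1)$ steps. A blank position $t$ has $\delta(t)\ge R+1\ge j$, so every position in its window has the same source as $t$. Any value that it copies is therefore correct. It finds a value iff $\delta(t)-j\le R$. Thus the invariant now holds with $R+j$.

Perform this operation $B$ times with each window of $K$ from $1$ up to $k$, in increasing order. After the operations with window $j$, we have $R\ge Bj$. If $j<k$, the next window is at most $Bj$, so it may be used. After $O(rB)=O(B)$ steps, we have $R\ge Bk$.

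**Long runs.** Each remaining maximal run of blanks has its own source, followed by at least $Bk$ filled positions with that source. There are thus at most $(k'+1)/(Bk)$ runs. Through window $1$, the first position of each run saves the value of its predecessor in an auxiliary register. This value is correct for the whole run.

The input has at most $k'+1$ positions, so window $k'$ implements $\mathbf P$. The leftmost run and its first position are defined, respectively, by
$$\mathit{blank}\wedge\neg\mathbf P(\mathit{filled}\wedge\mathbf P\,\mathit{blank})\qquad\text{and}\qquad \mathit{blank}\wedge\neg\mathbf P\,\mathit{blank}.$$
That position broadcasts its saved value, and the run, including the position itself, is filled with it. This removes one run in $O(1)$ steps with window $k'$, and does nothing if no run remains. Repeating it $\lceil(k'+1)/(Bk)\rceil$ times fills all positions. ∎

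### A.3 Proof of Lemma 4.2

By the second hypothesis, we may let every long head see all earlier positions without changing either verdict. Run the resulting transformer on the infinite string $pzzz\cdots$, and write $h^\ell_t$ for its columns. By causality, these are also the columns on the prefixes $w$ and $w'$ in the two finite runs.

**Step 1: Every layer becomes periodic.** Put $t_0=|p|$. Let $t_\ell=t_{\ell-1}+a_\ell$ if all heads of layer $\ell$ are short, and $t_\ell=t_{\ell-1}+a_\ell+b+\tau|z|$ otherwise. Then $t_L=T$. We claim that for $t>t_\ell$:

- $h^\ell_{t+|z|}=h^\ell_t$;
- the capped histogram seen at $t$ by each medium or long head of layer $\ell$ does not depend on $t$.

The claim is immediate for $\ell=0$. Assume it for $\ell-1$, let $V$ be the set of columns $h^{\ell-1}_s$ with $s>t_{\ell-1}$, and take $t>t_\ell$. All short and medium windows of layer $\ell$ at $t$ lie after $t_{\ell-1}$, in the periodic part.

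A medium window of size at least $\tau|z|$ contains $\tau$ full periods. Its capped histogram is $\tau$ on $V$ and $0$ elsewhere. A medium window whose size is a multiple of $|z|$ contains a fixed number of full periods, so its histogram is also independent of $t$.

A long head has seen at least $\tau$ full periods, so its capped counts on $V$ equal $\tau$. Columns outside $V$ do not occur after $t_{\ell-1}$, so their counts no longer change.

This proves the second assertion. Each short head sees the same columns at $t$ and $t+|z|$, and $h^{\ell-1}_t=h^{\ell-1}_{t+|z|}$. Lemma 3.2 now gives the first assertion.

**Step 2: The ends of $w$ and $w'$ agree.** By Step 1 and Lemma 3.2, for $t>T$ the column $h^\ell_t$ is a function of $h^{\ell-1}_{t-a_\ell},\dots,h^{\ell-1}_t$, and this function does not depend on $t$.

Put $\rho_\ell=a_1+\dots+a_\ell$. By induction on $\ell$, for $t>T+\rho_\ell$ the column $h^\ell_t$ is a fixed function of the tokens at positions $t-\rho_\ell,\dots,t$.

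Both $w$ and $w'$ have length at least $2T\ge T+\rho$, and they share their last $\rho$ tokens. Hence, for every $\ell\ge1$, their last $a_\ell$ columns in layer $\ell-1$ agree.

**Step 3: The continuations agree.** We show by induction on $\ell$ that the two finite runs have equal columns at corresponding positions of the suffix $y\,\mathrm{EOS}$. This is clear for $\ell=0$. Consider a head of layer $\ell$ at such a position. The columns it sees within the suffix agree by induction. The capped histogram of a concatenation is determined by those of its parts, so it remains to compare the parts in $w$ and $w'$.

- A short head sees equal columns there, by Step 2.
- A medium head with window at least $\tau|z|+|y|$ sees a final segment of length between $\tau|z|$ and $b$. Here $b\le T$, so the segment lies after position $T$. In both runs, its capped histogram is $\tau$ on $V$ and $0$ elsewhere.
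- For any other medium head, $y$ is empty. Its window is the one at $|w|+1$ or $|w'|+1$ in the infinite run, and Step 1 applies.
- A long head sees all of $w$ or all of $w'$, and Step 1 applies again.

Lemma 3.2 completes the induction. In particular, the final columns at EOS agree. ∎

### A.4 Proof of Theorem 4.3

Consider a transformer of depth $L$, with windows in $K$, that is correct up to length $n$. Let $Q$ be the state set of the minimal DFA. All implied constants below depend only on $\mathcal L$.

**Case 1: $\mathcal L$ is not definite.** Put $m=L\max K$. On strings of length at least $m$, the verdict depends only on the last $m$ tokens. Since $\mathcal L$ is not definite, there are strings $py$ and $p'y$, with $|y|=m$, of which exactly one is in $\mathcal L$. Replace $p$ and $p'$ by strings of length less than $|Q|$ that reach the same states. Correctness then forces $m+|Q|>n$, so $\lambda=O(L)$.

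**Setup for the other cases.** Take the state $q$ supplied by Theorem 2.1, and a shortest string $p$ that reaches it. In each case we specify $z$ and a division of the heads. We then let $w=pz^j$, with $j$ least such that $|w|\ge2T$, and specify an extension $w'$ of $w$ by a prefix of $z$.

The strings $w,w'$ will share their last $\rho$ tokens and reach different states. By minimality, some $y$ with $|y|\le|Q|$ puts exactly one of $wy,w'y$ in $\mathcal L$. Both have length at most
$$E=2T+2|z|+|Q|.\tag{2}$$

The long heads will be those whose window is at least the upper end of a chosen gap. Suppose the medium heads satisfy the first hypothesis of Lemma 4.2. Then *$E$ exceeds that upper end*. Otherwise both strings have length at most $n$, the second hypothesis holds, and the transformer errs on one of them.

**Case 2: $\mathcal L$ is not star-free.** Take $z$ with $qz^e=q\ne qz$, and put $w'=wz$. The string $z$ permutes a nontrivial cycle of states through $q$, so $w$ and $w'$ reach different states. They share their last $\rho$ tokens because $|w|\ge|p|+\rho$.

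Let $k<k'$ be a largest gap. Declare windows at most $k$ short and the others long. Then $\rho\le Lk$ and $E=O(\tau Lk)$. From $E>k'$ we obtain $\gamma_1=O(\tau L)$.

**Case 3: $\mathcal L\notin\mathrm{LTL}[\mathbf P]$ and $\min K\ge C\tau$.** Take $u,v$ from Theorem 2.1(2), and put $z=uv$ and $w'=wu$. Then $w$ and $w'$ reach $q$ and $q'$. Choose $C\ge|z|+|Q|$.

Let $k<k'$ be a largest gap. Declare windows at most $k$ medium and the others long, so that $\rho=0$. Every medium window is at least $\tau|z|+|y|$, and $E=O(\tau Lk)$. Again, $\gamma_1=O(\tau L)$.

**Case 4: $\mathcal L\notin\mathrm{LTL}[\mathbf P,\mathbf Y]$.** The language is not definite, so Case 1 bounds $\lambda$. Take $u,v,x$ from Theorem 2.1(3). Given a gap $k<k'$, declare windows at most $k$ short, so that $\rho\le Lk$. Put
$$z=u\,x^\rho\,v\,x^\rho,\qquad w=pz^j,\qquad w'=w\,u\,x^\rho.\tag{3}$$
The strings $w$ and $w'$ both end in $x^\rho$, and they reach $q$ and $q'$. Moreover, $|z|=O(Lk)$.

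*One gap.* Let $k<k'$ be a largest gap, and declare all remaining heads long. Then $E=O(\tau L^2k)$. Since $E>k'$, we obtain $\gamma_1=O(\tau L^2)$, and hence $\sqrt{\gamma_1}=O(\tau L)$.

*Two gaps.* If there is only one gap, then $\gamma_2=1$ and we are done. Otherwise, write the two largest gaps as $k<k'$ and $m<m'$, ordered so that $k'\le m$. Use (3) for the lower gap.

If $k'<\tau|z|+|Q|$, then $k'/k=O(\tau L)$. If instead $k'\ge\tau|z|+|Q|$, declare the windows from $k'$ to $m$ medium, and those at least $m'$ long. The first hypothesis of Lemma 4.2 holds. Since $k$, $b$ and $\tau|z|$ are all at most $m$, we have $T\le|p|+3Lm$, and so $E=O(Lm)$. From $E>m'$ we obtain $m'/m=O(L)$.

In either case,
$$\gamma_2=\min\{k'/k,\ m'/m\}=O(\tau L).$$
Together, the three bounds give $\mu=O(\tau L)$. ∎
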